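# A Class-Independent Error Bound for Multi-class Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization, a learner uses labeled data sets from $N$ random domains to label a data set from a new one. When each of the $c$ classes has a score function of bounded complexity, existing guarantees require $N$ to grow linearly with $c$. We show that this requirement disappears if the classes are roughly balanced within each domain and the learner fits one offset per class on the unlabeled test set. Suppose that the scores have kernel norm $r$ per class, that no class has probability above $1/m$ in any domain, and that each data set has at least $m\log m$ points. Then the minimax excess Crammer–Singer risk is of order $r\sqrt{c/(mN)}$. For methods that classify each test point in isolation, it is of order $r\sqrt{c/N}$. A gap of order $c$ in the number of domains remains even when a single classifier is perfect on every domain. The upper bound extends to arbitrary bounded score classes. For separable data without a margin, the worst-case number of balanced domains grows as $\sqrt c$ up to logarithms, against $c$ for pooling.

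## 1 Introduction

Domain generalization (DG) asks for accurate predictions on a task for which no labels are available, given labeled data from related tasks. The scarce resource is usually the number of tasks. Recording more handwriting from one writer is cheap, whereas recruiting more writers is not.

In many applications every task contains many of the classes. Each writer produces the whole alphabet. In the satellite identification problem of Deshmukh et al. (2019), each launch involves all $c$ satellites. One might hope that such a task is as informative as $c$ independent examples. The difficulty is that the examples in a task share an arbitrary random distortion. Existing distribution-free bounds therefore count each task as a single example.

We show that the right count depends on how the test set is used. In the worst case, a balanced domain is worth one example to a learner that classifies test points in isolation. It is worth about $c$ examples to a learner that looks at the unlabeled test set as a whole.

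### 1.1 Formal Problem Statement

We use the model of Blanchard et al. (2011), in the multi-class form of Deshmukh et al. (2019). The label set is $[c]=\{1,\dots,c\}$ with $c\ge2$. A domain is a distribution $P$ on $\mathcal X\times[c]$, and $\mu$ is a distribution on domains. A data set $S=((X_j,Y_j))_{j\le n}$ is generated by drawing $P\sim\mu$ and then $n$ iid pairs from $P$. The training sets $S_1,\dots,S_N$ and the test set $S^T$ are independent data sets.

Let $\hat P_X$ be the empirical distribution of the features in $S$, and put $\widetilde X_j=(\hat P_X,X_j)$. For a decision function $\mathbf f:\mathcal P_{\mathcal X}\times\mathcal X\to\mathbb R^c$ and a loss $\ell:\mathbb R^c\times[c]\to\mathbb R_+$, define
$$
\hat\varepsilon_S(\mathbf f)=\frac1n\sum_{j=1}^n\ell(\mathbf f(\widetilde X_j),Y_j),\qquad \varepsilon_n(\mathbf f)=\mathbb E\,\hat\varepsilon_{S^T}(\mathbf f).
$$

A *learner* $\mathsf A$ maps the training sets and the unlabeled test points to one prediction per test point. We write $\mathcal E(\mathsf A)$ for its expected average test loss and $\operatorname{err}(\mathsf A)$ for its expected fraction of mistakes.

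We call $\mathsf A$ a *pooling learner* if it builds a function of $x$ alone from the training sets and applies it to each test point. It may use the grouping of the training data in any way. The term therefore covers invariant-representation methods as well as empirical risk minimization on the merged data.

For an integer $1\le m\le c$, we call $\mu$ *$m$-balanced* if $\max_lP(Y=l)\le1/m$ for $\mu$-almost every $P$. Let $\hat\pi(S)\in\mathbb R^c$ be the vector of class frequencies in $S$. Throughout, $\tau$ is a known number with
$$
\mathbb E\|\hat\pi(S)\|_\infty\le\tau .
$$
The choice $\tau=1$ is always valid. For $m$-balanced $\mu$, one can take $\tau=2/m+(\log m)/n$ by Lemma 3.

**Remarks:** (1) The class proportions are unknown and may change between domains. Nothing is assumed about the class-conditional distributions. (2) The risk $\varepsilon_n$ is the loss actually incurred on the test set. Corollary 2 treats the idealized risk $\varepsilon(\mathbf f)=\mathbb E\,\ell(\mathbf f(P_X,X),Y)$. (3) We make the usual measurability assumptions for suprema and selections.

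### 1.2 Related Problems

Controlling predicted class proportions is an established heuristic in transductive learning (Joachims, 1999). Shin et al. (2024) rebalance a pretrained classifier by optimal transport. They show that this recovers the Bayes rule under label shift, given calibrated scores and the target proportions. Our test-time step belongs to this family, but we use it to reduce estimation error, and it helps even when the class proportions never change.

Using the current unlabeled input to anticipate the next update goes back to Vovk (2001) and Azoury and Warmuth (2001) in online learning. Labeling a whole test set is also a form of structured prediction. There, bounds that improve with the size of one structured example require weak dependence among its parts (London et al., 2016), which fails in DG.

### 1.3 Prior Work on Domain Generalization

Blanchard et al. (2011, 2021) introduced prediction from the pair $(P_X,X)$ and analyzed a kernel method. Deshmukh et al. (2019) extended the analysis to $c$ classes and named better dependence on the number of domains as a goal for future work. Dwork et al. (2025) characterize the number of domains needed to find one classifier with small error on most domains.

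Pooling is hard to beat on standard benchmarks (Gulrajani and Lopez-Paz, 2021). Zhu et al. (2025) explain this by comparing Bayes risks: domain information does not lower the Bayes risk when one classifier is optimal on all domains. We show that even in that case it can lower the number of training domains by a factor of order $c$.

### 1.4 Analysis of Multi-class Classification

Using the bounds of Lei et al. (2019), Deshmukh et al. (2019) control the uniform deviation over scores whose kernel norms have $\ell_p$ norm at most $R$. The term due to sampling the domains is of order
$$
R\,c^{\frac12-\frac1{\max\{2,p\}}}N^{-\frac12}\log^{\frac32}(cN). \tag{1}
$$

For $p\ge2$, let $r=Rc^{-1/p}$ be the norm available per class. Then (1) equals $r\sqrt{c/N}$ up to logarithms. The parameter $r$ cannot shrink with $c$ if all classes are to be recognized. For a kernel bounded by one, a unit margin at one point of each class forces all but one of the scores to have norm at least $1/2$. Thus (1) asks for at least order $c$ domains, even when $p=2$. The same factor $\sqrt c$ appears in the contraction inequality for general score classes (Foster and Rakhlin, 2019).

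### 1.5 Summary of Contributions and Outline

Our contributions are: (1) a convex kernel method whose excess risk improves on (1) by the factor $\sqrt\tau$ and has no logarithms; (2) the same gain for arbitrary bounded score classes; (3) matching lower bounds, which also show that no pooling learner obtains any of this gain; (4) a $\sqrt c$ law for separable problems without a margin.

Section 2 gives the algorithm, Section 3 analyzes it, and Section 4 treats the case without a margin. The appendices contain the full proofs.

## 2 Kernel-Based Learning Algorithm

We keep the function space of Deshmukh et al. (2019). Let $k_x$ and $k_x'$ be kernels on $\mathcal X$, let $\Phi(P)=\int k_x'(x,\cdot)\,dP(x)$, and let $\kappa$ be a kernel on these embeddings. Put
$$
\bar k((P,x),(P',x'))=\kappa(\Phi(P),\Phi(P'))\,k_x(x,x').
$$
Let $H_{\bar k}$ be the reproducing kernel Hilbert space of $\bar k$, and let $B^2$ bound $\bar k$. For $1\le p\le\infty$, let $\|\mathbf f\|_{2,p}$ be the $\ell_p$ norm of $(\|f_l\|_{\bar k})_{l\le c}$, and set
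$$
\mathcal F_{p,R}=\{\mathbf f\in H_{\bar k}^c:\|\mathbf f\|_{2,p}\le R\},\qquad D=R\,c^{\frac12-\frac1{\max\{2,p\}}}.
$$
Every $\mathbf f\in\mathcal F_{p,R}$ satisfies $\|\mathbf f\|_{2,2}\le D$.

**Training.** Given $\lambda>0$, compute the regularized estimator on each initial segment of the training sets, and average:
$$
\mathbf f^{(t)}=\operatorname*{arg\,min}_{\mathbf f\in\mathcal F_{p,R}}\ \sum_{i=1}^t\hat\varepsilon_{S_i}(\mathbf f)+\lambda B^2\|\mathbf f\|_{2,2}^2,\qquad \bar{\mathbf f}=\frac1N\sum_{t=0}^{N-1}\mathbf f^{(t)}. \tag{2}
$$

**Prediction.** Each loss is paired with a convex function $\psi:\mathbb R^c\to\mathbb R$ that does not involve the label (Table 1). For a decision function $\mathbf f$, define $\mathbf f^\sharp(\hat P_X,x)=\mathbf f(\hat P_X,x)-\mathbf b$, where
$$
\mathbf b=\operatorname*{arg\,min}_{\mathbf b'\in\mathbb R^c}\ \frac1n\sum_{j=1}^n\psi(\mathbf f(\widetilde X_j)-\mathbf b')+\lambda\|\mathbf b'\|_2^2 . \tag{3}
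$$
The output is $\hat{\mathbf f}=\bar{\mathbf f}^{\,\sharp}$.

Problem (3) is strongly convex, has $c$ variables, and does not revisit the training data. For the logistic loss, it lowers the score of each class in proportion to that class's predicted share of the test set.

| Loss | $\ell(\mathbf a,y)$ | $\psi(\mathbf a)$ | $L_\ell$ |
|---|---|---|---|
| Crammer–Singer | $\max_{l\ne y}(1-a_y+a_l)_+$ | $\max_{l\ne l'}(a_l+a_{l'})$ | $2$ |
| Logistic | $\log\sum_le^{a_l-a_y}$ | $\log\sum_le^{a_l}$ | $2$ |
| Weston–Watkins | $\sum_{l\ne y}(1-a_y+a_l)_+$ | $\sum_la_l$ | $2c$ |
| Lee–Lin–Wahba | $\sum_{l\ne y}(1+a_l)_+$ | $\sum_la_l$ | $c$ |

*Table 1: Losses, their functions $\psi$, and the constants in A I.*

## 3 Generalization Error Analysis

We use the following conditions.

**A I.** Each $\ell(\cdot,y)$ is convex, $L_\ell$-Lipschitz in $\|\cdot\|_\infty$, and nondecreasing in every coordinate other than $y$. The function $\psi$ is convex, $L_\ell$-Lipschitz in $\|\cdot\|_\infty$, and nondecreasing in every coordinate. For all $\mathbf a$, $y$, $\boldsymbol\beta\in\mathbb R_+^c$ and $\mathbf q\in\partial\psi(\mathbf a)$,
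$$
\ell(\mathbf a,y)-\ell(\mathbf a-\boldsymbol\beta,y)\le\langle\mathbf q,\boldsymbol\beta\rangle . \tag{4}
$$
We write $B_Y=\max_y\ell(0,y)$.

**A II.** We have $k_x\le B_k^2$, $k_x'\le B_{k'}^2$ and $\kappa\le B_\kappa^2$. We set $B=B_kB_\kappa$.

**A III.** For some $\alpha\in(0,1]$, all embeddings $u,v$ satisfy $\|\kappa(u,\cdot)-\kappa(v,\cdot)\|_\kappa\le L_\kappa\|u-v\|_{k_x'}^\alpha$.

All four losses in Table 1 satisfy A I (Appendix A.1). Conditions A II and A III are those of Deshmukh et al. (2019), and A III is needed only for Corollary 2.

### 3.1 Main Results

**Theorem 1 (Excess risk control).** *Assume A I and A II, and take $\lambda=L_\ell\sqrt{5N\tau/2}\,/(BD)$. Then*
$$
\mathbb E\,\varepsilon_n(\hat{\mathbf f})-\inf_{\mathbf g\in\mathcal F_{p,R}}\varepsilon_n(\mathbf g)\le L_\ell BR\,c^{\frac12-\frac1{\max\{2,p\}}}\sqrt{\frac{10\,\tau}{N}} . \tag{5}
$$
*With probability at least $1-\delta$, the bound holds without the expectation after adding $(B_Y+L_\ell BR)\sqrt{2\log(1/\delta)/N}$.*

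**Corollary 1.** *Let $\ell$ be the Crammer–Singer or logistic loss, let $p\ge2$, and put $r=Rc^{-1/p}$. If $\mu$ is $m$-balanced and $n\ge m\log m$, then the expected excess risk with $\tau=3/m$ is at most*
$$
11\,B\,r\sqrt{\frac{c}{mN}} .
$$
*In particular, the bound does not depend on $c$ when $m$ is a fixed fraction of $c$.*

**Corollary 2.** *Assume also A III. Let $\hat{\mathbf f}^\infty(P_X,x)$ be the mean of $\hat{\mathbf f}\big(\frac1n(\delta_x+\sum_{j=2}^n\delta_{X_j}),x\big)$ over iid $X_j\sim P_X$. Then $\mathbb E\,\varepsilon(\hat{\mathbf f}^\infty)-\inf_{\mathcal F_{p,R}}\varepsilon$ is at most the right side of (5) plus $L_\ell RB_kL_\kappa(B_{k'}^2/n)^{\alpha/2}$.*

The gain is not specific to kernels or to convex classes. Let $\mathcal G$ be any nonempty class of functions $\mathcal P_{\mathcal X}\times\mathcal X\to[-r,r]$. Let $\mathcal N(u)$ be its largest sup-norm covering number at radius $u$ on a set of at most $(N+1)n$ points.

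**Theorem 2 (Arbitrary score classes).** *Assume A I and let $0<\gamma\le r/4$. There is a learner $\mathsf A$ with*
$$
\mathcal E(\mathsf A)-\inf_{\mathbf g\in\mathcal G^c}\varepsilon_n(\mathbf g)\le L_\ell\left(4\gamma+38\sqrt{\frac{c\tau}{N}}\int_\gamma^r\sqrt{\log(2\mathcal N(u))}\,du\right).
$$

When $\tau=O(1/c)$, this is the entropy integral of a single score function. For example, if $\mathcal G$ has pseudo-dimension $d$, then $\log\mathcal N(u)=O(d\log(2Nnr/u))$ (Anthony and Bartlett, 1999, Theorem 12.2). The bound is then $O(L_\ell r\sqrt{d\log(2Nn)/N})$. Unlike the method of Section 2, this learner uses the unlabeled test points during training and need not be efficient.

**Theorem 3 (Lower bounds).** *Let $\ell$ be the Crammer–Singer loss, let $k_x$ be the linear kernel on the unit ball of $\ell_2$, and let $\kappa\equiv1$. Let $c$ be even, $p\ge2$ and $r=Rc^{-1/p}\ge6$. The following hold for all $N,n\ge1$.*

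*(a) For every learner and every $m\le c$, there is an $m$-balanced $\mu$ with*
$$
\mathcal E(\mathsf A)-\inf_{\mathcal F_{p,R}}\varepsilon_n\ge\frac1{60}\min\left\{1,\ r\sqrt{\frac{c}{\min\{m,n\}\,N}}\right\}.
$$

*(b) For every pooling learner, there is a $c$-balanced $\mu$ with*
$$
\mathcal E(\mathsf A)-\inf_{\mathcal F_{p,R}}\varepsilon_n\ge\frac1{120}\min\left\{1,\ r\sqrt{\frac cN}\right\}.
$$

*(c) Let $N\le cr^2/216$. For every pooling learner, there is a $c$-balanced $\mu$ under which one function in $\mathcal F_{\infty,r}$ has zero loss on every domain, and yet $\operatorname{err}(\mathsf A)\ge1/8$.*

**Corollary 3 (Minimax rates).** *In the setting of Theorem 3, let $n\ge m\log m$. Up to universal constants, the minimax excess risk over $m$-balanced $\mu$ is*
$$
\min\left\{1,\ r\sqrt{\frac{c}{mN}}\right\}\ \text{ for all learners},\qquad \min\left\{1,\ r\sqrt{\frac cN}\right\}\ \text{ for pooling learners}.
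$$

**Remark 1.** Deshmukh et al. (2019) argue that the dependence of (1) on $c$ is optimal because it matches conventional learning. Corollary 3 confirms this, up to logarithms, for $m=1$. For larger $m$, the optimal excess risk is smaller by a factor $\sqrt m$. No uniform deviation bound under A I–A III can give this improvement. Indeed, when $\kappa\equiv1$, every estimator in $H_{\bar k}^c$ computed from the training sets is a pooling learner.

**Remark 2.** Consider the distributions of part (c) with $n\ge c\log c$. The pooled Bayes risk is zero, so the test marginal cannot improve it. Our method has error at most $11r/\sqrt N$, while pooling learners need order $cr^2$ domains to get below $1/8$.

The separation also holds for the logistic loss, at the price of a factor $\log(25c)$ in the norm. Multiplying the perfect classifier by this factor makes its logistic risk less than $0.04$. An error rate of $1/8$ forces a logistic risk of at least $(\log2)/8>0.08$.

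### 3.2 Sketch of Proof

On a balanced domain, each class is the true label of few points, but it can be the predicted label of many. One badly estimated score can therefore spoil a whole domain, which is why pooling needs order $c$ domains. This kind of failure is visible without labels, and (3) corrects it.

To make this precise, define
$$
\rho_S(\mathbf f,\mathbf g)^2=\sum_{l=1}^c\max_{j\le n}|f_l(\widetilde X_j)-g_l(\widetilde X_j)|^2,\qquad M_S(\mathbf f)=\inf_{\mathbf g}\big\{\hat\varepsilon_S(\mathbf g)+\lambda\rho_S(\mathbf f,\mathbf g)^2\big\},
$$
where the infimum is over all decision functions. Thus $M_S(\mathbf f)$ is the penalized loss after fine-tuning $\mathbf f$ on $S$ with its labels. It is convex in $\mathbf f$, being a partial infimum of a jointly convex function, and $0\le M_S\le\hat\varepsilon_S$.

The central lemma says that the unlabeled correction is nearly as good as labeled fine-tuning, whatever the labels are.

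**Lemma 1.** *Under A I, every data set $S$ and every $\mathbf f$ satisfy*
$$
\hat\varepsilon_S(\mathbf f^\sharp)\le M_S(\mathbf f)+\frac{5L_\ell^2}{2\lambda}\|\hat\pi(S)\|_\infty .
$$

The next lemma is the standard telescoping argument for regularized leaders.

**Lemma 2.** *Assume A I. Let $W$ be convex, let $w\mapsto\mathbf f^w$ be affine, and let $\Omega:W\to[0,\bar\Omega]$ satisfy*
$$
\Omega((1-s)w+sw')\le(1-s)\Omega(w)+s\Omega(w')-s(1-s)\rho_{S_i}(\mathbf f^w,\mathbf f^{w'})^2 \tag{6}
$$
*for all $w,w'\in W$, $s\in[0,1]$ and $i\le N$. For $0\le t\le N$, suppose $w_t$ minimizes $F_t(w)=\sum_{i\le t}\hat\varepsilon_{S_i}(\mathbf f^w)+\lambda\Omega(w)$. Then every $w\in W$ satisfies*
$$
\sum_{t=0}^{N-1}M_{S_{t+1}}(\mathbf f^{w_t})\le\sum_{i=1}^N\hat\varepsilon_{S_i}(\mathbf f^w)+\lambda\bar\Omega .
$$

**Lemma 3.** *If $\mu$ is $m$-balanced, then*
$$
\mathbb E\|\hat\pi(S)\|_\infty\le\frac2m+\frac{\log m}{n},\qquad \Pr\Big(\|\hat\pi(S)\|_\infty>\frac3m\Big)\le me^{-n/m}.
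$$

Lemmas 1 and 2, with an online-to-batch conversion (Cesa-Bianchi et al., 2004), bound the excess risk by $\lambda\bar\Omega/N+5L_\ell^2\tau/(2\lambda)$. For Theorem 1, the regularizer $\Omega$ is the squared kernel norm. For Theorem 2, it is a weighted sum of entropies along a chain of covers, in the spirit of Gaillard and Gerchinovitz (2015). The lower bounds place a product prior on a finite family of meta-distributions, as in Assouad's method.

## 4 Results without a Margin

The preceding bounds depend on the scale $r$ of the scores. We now assume only that the data are separable.

Let $\mathcal H$ be a class of functions $\mathbf g:\mathcal X\to\mathbb R^c$, and let $d\ge1$ be an integer. We say that $\mathcal H$ has *dimension $d$ per class* if, for every $A\subseteq[c]$, the sets
$$
\{(x,y,l):\ y,l\in A,\ y\ne l,\ g_l(x)\ge g_y(x)\},\qquad\mathbf g\in\mathcal H, \tag{7}
$$
have VC dimension at most $d|A|$. Linear classifiers on $\mathbb R^d$ have this property, because the sets (7) are then given by homogeneous halfspaces in dimension $d|A|$. We call $\mu$ *separable* if some $\mathbf g\in\mathcal H$ satisfies $g_Y(X)>\max_{l\ne Y}g_l(X)$ almost surely.

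The *capacity learner* chooses any $\hat{\mathbf g}\in\mathcal H$ that strictly separates the pooled training data. It then goes through the test points in order. Each point receives its highest-scoring label among those used fewer than $2\lceil3n/m\rceil$ times so far.

**Theorem 4.** *Let $\mathcal H$ have dimension $d$ per class, let $\mu$ be separable and $m$-balanced, and let $n\ge m$. For a universal constant $C$, the capacity learner satisfies*
$$
\operatorname{err}(\mathsf A)\le C\,\frac{dc}{\sqrt m}\cdot\frac{\log(Nnc)}{N}+me^{-n/m}.
$$

For $m=c$, about $d\sqrt c$ domains therefore suffice. The next theorem shows that the square root is optimal. It also shows that a power of $c$ is unavoidable for linear classifiers.

**Theorem 5.** *For every $n$, the following hold for the worst case over separable, $c$-balanced $\mu$.*

*(a) Let $c$ be even and $d\ge2\log_2c$. There is a class of dimension $d$ per class on which every learner has error at least $1/4$ when $N\le d\sqrt c/8$.*

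*(b) Let $c$ be a sufficiently large power of two and $d\ge c^{0.6}$. For linear classifiers on $\mathbb R^d$, every learner has error at least $1/4$ when $N\le d\,c^{0.27}$.*

*(c) For every $C>0$, there are arbitrarily large $d$ and $c$ such that, for linear classifiers on $\mathbb R^d$, every learner has error at least $1/4$ when $N\le(d\log c)^C$.*

*(d) For linear classifiers on $\mathbb R^d$, every pooling learner has error at least $1/8$ when $N\le\frac c4\lfloor(d-8)/6\rfloor$.*

These proofs use an analogy with two-query locally decodable codes. The parameters of one class act as a code symbol, and a comparison of two scores reads two symbols. A balanced domain supplies a perfect matching of such comparisons. Theorem 4 adapts the sampling argument of Katz and Trevisan (2000). Parts (b) and (c) combine the set systems of Frankl and Wilson (1981) with a real-valued version of the matching-vector encodings of Efremenko (2012) and Dvir and Gopi (2016).

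| Setting | Pooling learners | All learners |
|---|---|---|
| Kernel norm $r$ per class, excess Crammer–Singer risk $\epsilon$ | $\Theta(c\,r^2/\epsilon^2)$ | $\Theta(r^2/\epsilon^2)$ |
| Dimension $d$ per class, separable, small constant error | $\widetilde\Theta(dc)$ | $\widetilde\Theta(d\sqrt c)$ |

*Table 2: Worst-case number of $c$-balanced domains, for $n$ a large multiple of $c\log c$ and in the parameter ranges of the theorems. The tilde hides logarithmic factors.*

## 5 Conclusion and Future Work

We determined how the number of domains in multi-class DG depends on the number of classes and on their balance. With balanced domains, the unlabeled test set saves a factor of order $c$ for norm-bounded scores and about $\sqrt c$ without a margin. Pooling learners obtain neither saving in the worst case.

Several questions remain open. Our matching lower bounds concern the Crammer–Singer loss with $p\ge2$, and they leave a logarithmic gap when $n<m\log m$. For linear classifiers without a margin, we only place the exponent of $c$ between $0.27$ and $1/2$. We also do not know whether Theorem 4 has an analogue for noisy labels.

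## Appendix A. Proofs of the Upper Bounds

### A.1 Verification of A I

Convexity, monotonicity and the Lipschitz constants are immediate from Table 1, so we check only (4).

For the logistic loss, convexity gives
$$
\ell(\mathbf a,y)-\ell(\mathbf a-\boldsymbol\beta,y)\le\langle\nabla\psi(\mathbf a)-\mathbf e_y,\boldsymbol\beta\rangle\le\langle\nabla\psi(\mathbf a),\boldsymbol\beta\rangle .
$$

For the Crammer–Singer loss, $\partial\psi(\mathbf a)$ is the convex hull of the vectors $\mathbf e_l+\mathbf e_{l'}$ over maximizing pairs $\{l,l'\}$. For any such pair, the largest coordinate of $\mathbf a$ outside $y$ is attained at some $l^*\in\{l,l'\}\setminus\{y\}$. Hence
$$
\ell(\mathbf a-\boldsymbol\beta,y)\ge(1-a_y+a_{l^*}-\beta_{l^*})_+\ge\ell(\mathbf a,y)-\beta_l-\beta_{l'} .
$$
Taking convex combinations gives (4).

For the other two losses, the summand with index $l$ decreases by at most $\beta_l$.

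### A.2 Proof of Lemma 1

Write $\mathbf a_j=\mathbf f(\widetilde X_j)$, $L=L_\ell$ and $\hat\pi=\hat\pi(S)$. By optimality in (3), there are $\mathbf q_j\in\partial\psi(\mathbf a_j-\mathbf b)$ with
$$
2\lambda\mathbf b=\frac1n\sum_j\mathbf q_j .
$$
Since $\psi$ is nondecreasing and $L$-Lipschitz, $\mathbf q_j\ge0$ and $\|\mathbf q_j\|_1\le L$. Therefore $\mathbf b\ge0$ and $\|\mathbf b\|_1\le L/(2\lambda)$.

Fix $\mathbf g$ and put $\beta_l=\max_j|f_l(\widetilde X_j)-g_l(\widetilde X_j)|$, so that $\|\boldsymbol\beta\|_2=\rho_S(\mathbf f,\mathbf g)$. Let $\mathbf b\vee\boldsymbol\beta$ be the coordinatewise maximum. By (4),
$$
\ell(\mathbf a_j-\mathbf b,Y_j)\le\ell(\mathbf a_j-(\mathbf b\vee\boldsymbol\beta),Y_j)+\langle\mathbf q_j,(\boldsymbol\beta-\mathbf b)_+\rangle .
$$

We have $\mathbf a_j-(\mathbf b\vee\boldsymbol\beta)\le\mathbf g(\widetilde X_j)$ in every coordinate. Raising the coordinates other than $Y_j$ to those of $\mathbf g(\widetilde X_j)$ does not decrease the loss. In the remaining coordinate, the two vectors differ by at most $b_{Y_j}+2\beta_{Y_j}$. Hence
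$$
\ell(\mathbf a_j-(\mathbf b\vee\boldsymbol\beta),Y_j)\le\ell(\mathbf g(\widetilde X_j),Y_j)+L(b_{Y_j}+2\beta_{Y_j}).
$$
Averaging over $j$ gives
$$
\hat\varepsilon_S(\mathbf f^\sharp)\le\hat\varepsilon_S(\mathbf g)+2\lambda\langle\mathbf b,(\boldsymbol\beta-\mathbf b)_+\rangle+L\langle\hat\pi,\mathbf b\rangle+2L\langle\hat\pi,\boldsymbol\beta\rangle .
$$

We bound the last three terms, using $b(\beta-b)_+\le\beta^2/4$ and $\|\hat\pi\|_2^2\le\|\hat\pi\|_\infty$:
$$
\begin{aligned}
2\lambda\langle\mathbf b,(\boldsymbol\beta-\mathbf b)_+\rangle&\le\tfrac\lambda2\|\boldsymbol\beta\|_2^2,\\
L\langle\hat\pi,\mathbf b\rangle&\le\tfrac{L^2}{2\lambda}\|\hat\pi\|_\infty,\\
2L\langle\hat\pi,\boldsymbol\beta\rangle&\le\tfrac\lambda2\|\boldsymbol\beta\|_2^2+\tfrac{2L^2}{\lambda}\|\hat\pi\|_\infty .
\end{aligned}
$$
Adding these and taking the infimum over $\mathbf g$ proves the lemma. ∎

### A.3 Proofs of Lemmas 2 and 3

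For Lemma 2, write $\rho=\rho_{S_{t+1}}(\mathbf f^{w_t},\mathbf f^{w_{t+1}})$. By (6) and convexity of the loss,
$$
F_t(w_t)\le F_t((1-s)w_t+sw_{t+1})\le(1-s)F_t(w_t)+sF_t(w_{t+1})-\lambda s(1-s)\rho^2 .
$$
Rearranging, dividing by $s$ and letting $s\downarrow0$ gives $\lambda\rho^2\le F_t(w_{t+1})-F_t(w_t)$. Consequently,
$$
M_{S_{t+1}}(\mathbf f^{w_t})\le\hat\varepsilon_{S_{t+1}}(\mathbf f^{w_{t+1}})+\lambda\rho^2\le F_{t+1}(w_{t+1})-F_t(w_t).
$$
The sum over $t$ is at most $F_N(w_N)-F_0(w_0)\le F_N(w)$. ∎

For Lemma 3, condition on the domain. Let $\pi_l\le1/m$ be its class probabilities and $n_l$ the class counts. Then $\mathbb Ee^{n_l}\le e^{2n\pi_l}$, and convexity gives $e^{2n\pi_l}-1\le m\pi_l(e^{2n/m}-1)$. Thus
$$
\mathbb E\,e^{\max_ln_l}\le1+\sum_l(\mathbb Ee^{n_l}-1)\le me^{2n/m}.
$$
The two claims follow from Jensen's and Markov's inequalities. ∎

### A.4 Proof of Theorem 1 and the Corollaries

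Apply Lemma 2 with $W=\mathcal F_{p,R}$, $\Omega(\mathbf f)=B^2\|\mathbf f\|_{2,2}^2$ and $\bar\Omega=B^2D^2$. Condition (6) holds because $\sup|f_l-g_l|\le B\|f_l-g_l\|_{\bar k}$. Continuous convex functions attain their minima on $W$, which is a closed, bounded, convex subset of a Hilbert space. Let $\mathbf g$ minimize $\varepsilon_n$ on $W$.

For $1\le i\le N$, put
$$
Z_i=M_{S_i}(\mathbf f^{(i-1)})-\hat\varepsilon_{S_i}(\mathbf g),\qquad\bar Z_i=\mathbb E[Z_i\mid S_1,\dots,S_{i-1}].
$$
Lemma 2 gives $\sum_iZ_i\le\lambda B^2D^2$.

Now apply Lemma 1 on $S^T$, use the convexity of $M_{S^T}$, and integrate over $S^T$. Since $\mathbf f^{(i-1)}$ depends only on $S_1,\dots,S_{i-1}$, we obtain
$$
\varepsilon_n(\hat{\mathbf f})-\varepsilon_n(\mathbf g)\le\frac1N\sum_i\bar Z_i+\frac{5L_\ell^2\tau}{2\lambda}\le\frac{\lambda B^2D^2}{N}+\frac{5L_\ell^2\tau}{2\lambda}+\frac1N\sum_i(\bar Z_i-Z_i).
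$$
For the stated $\lambda$, the first two terms sum to $L_\ell BD\sqrt{10\tau/N}$. The last term has mean zero, which proves (5).

Each $Z_i$ lies in $[-B_\ell,B_\ell]$, where $B_\ell=B_Y+L_\ell BR$. By the Azuma–Hoeffding inequality, the last term is at most $B_\ell\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. ∎

Corollary 1 follows from Lemma 3, the identity $D=r\sqrt c$, and $2\sqrt{30}<11$.

For Corollary 2, Jensen's inequality and the exchangeability of the test points give $\varepsilon(\hat{\mathbf f}^\infty)\le\varepsilon_n(\hat{\mathbf f})$. For $\mathbf g\in\mathcal F_{p,R}$, the reproducing property and A III give
$$
|g_l(\hat P_X,x)-g_l(P_X,x)|\le RB_kL_\kappa\|\Phi(\hat P_X)-\Phi(P_X)\|^\alpha .
$$
Since $\mathbb E\|\Phi(\hat P_X)-\Phi(P_X)\|^2\le B_{k'}^2/n$, it follows that $\varepsilon_n(\mathbf g)\le\varepsilon(\mathbf g)+L_\ell RB_kL_\kappa(B_{k'}^2/n)^{\alpha/2}$. Combining these bounds with (5) proves the claim.

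In Corollary 3, the lower bounds are Theorem 3(a) and (b). Here $n\ge m\log m$ implies $n\ge m$, and a $c$-balanced $\mu$ is $m$-balanced. For the upper bounds, the zero function has risk $1$, and Corollary 1 handles general learners. For pooling, run projected stochastic gradient descent from zero on one example per domain, and average the iterates. The subgradients have norm at most $\sqrt2$, so the standard bound gives excess risk $O(D/\sqrt N)$ (Zinkevich, 2003; Cesa-Bianchi et al., 2004). ∎

### A.5 Proof of Theorem 2

**The chain.** Let $\mathcal Z$ be the unordered set of extended points $\widetilde X$ in all $N+1$ data sets. Put $\gamma_\nu=2^{-\nu}r$, and choose $K\ge1$ with $\gamma\le\gamma_{K+1}<2\gamma$. Let $C_0=\{0\}$. For $1\le\nu\le K$, let $C_\nu$ be a minimal $\gamma_\nu$-cover of $\mathcal G$ on $\mathcal Z$, chosen as a function of $\mathcal Z$ alone. Define
$$
\Delta_\nu=\{v-v':\ v\in C_\nu,\ v'\in C_{\nu-1},\ \|v-v'\|_\infty\le3\gamma_\nu\},
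$$
$$
H_\nu=2\log(2\mathcal N(\gamma_\nu)),\qquad J=\sum_{\nu=1}^K3\gamma_\nu\sqrt{H_\nu}.
$$
Then $\log|\Delta_\nu|\le H_\nu$. Since $\gamma_\nu=2(\gamma_\nu-\gamma_{\nu+1})$,
$$
J\le6\sqrt2\int_\gamma^r\sqrt{\log(2\mathcal N(u))}\,du . \tag{8}
$$

**The regularizer.** Let $W$ consist of the arrays $w=(w_{l,\nu})_{l\le c,\nu\le K}$, where $w_{l,\nu}$ is a probability vector on $\Delta_\nu$. Define
$$
f_l^w=\sum_\nu\sum_{v\in\Delta_\nu}w_{l,\nu}(v)\,v,\qquad\Omega(w)=2J\sum_{l,\nu}\frac{3\gamma_\nu}{\sqrt{H_\nu}}\,\mathrm{KL}(w_{l,\nu}\,\|\,\mathrm{uniform}).
$$
Then $0\le\Omega\le\bar\Omega:=2cJ^2$. Relative entropy is $1$-strongly convex in $\|\cdot\|_1$, and the Cauchy–Schwarz inequality gives
$$
\|f_l^w-f_l^{w'}\|_\infty^2\le\Big(\sum_\nu3\gamma_\nu\|w_{l,\nu}-w'_{l,\nu}\|_1\Big)^2\le J\sum_\nu\frac{3\gamma_\nu}{\sqrt{H_\nu}}\|w_{l,\nu}-w'_{l,\nu}\|_1^2 .
$$
Hence (6) holds. The minimizers $w_t$ of Lemma 2 exist and are unique. The learner predicts with $\big(\frac1N\sum_{t<N}\mathbf f^{w_t}\big)^\sharp$.

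**The bound.** Fix $\mathbf g\in\mathcal G^c$. Put point masses on the differences between successive approximations of each $g_l$. This gives a $w\in W$ with $|f_l^w-g_l|\le\gamma_K<4\gamma$ on $\mathcal Z$ for every $l$.

Exchanging $S_{t+1}$ and $S^T$ preserves the joint law of the data and changes neither $\mathcal Z$ nor $w_t$. Therefore $\mathbb EM_{S^T}(\mathbf f^{w_t})=\mathbb EM_{S_{t+1}}(\mathbf f^{w_t})$. Lemma 1, the convexity of $M_{S^T}$ and Lemma 2 now give
$$
\mathcal E(\mathsf A)\le\varepsilon_n(\mathbf g)+4L_\ell\gamma+\frac{2\lambda cJ^2}{N}+\frac{5L_\ell^2\tau}{2\lambda}.
$$
The number $J$ is not random. The best $\lambda$ makes the last two terms sum to $L_\ell J\sqrt{20c\tau/N}$. The theorem follows from (8) and $6\sqrt{40}<38$. ∎

## Appendix B. Proof of Theorem 3

Put $T=\lfloor r^2/27\rfloor$, so that $T\ge1$ and $T\ge r^2/54$. All comparators below lie in $\mathcal F_{\infty,r}\subseteq\mathcal F_{p,R}$. In each part we draw a parameter $s$ uniformly and bound the average over $s$.

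We use two facts. First, for $y\ne y'$, the Crammer–Singer loss satisfies $\ell(\mathbf a,y)+\ell(\mathbf a,y')\ge2$. Hence, for $\omega,\omega'\ge0$,
$$
\omega\,\ell(\mathbf a,y)+\omega'\ell(\mathbf a,y')\ge2\min\{\omega,\omega'\}. \tag{9}
$$

Second, let $s$ be a uniform sign and $U$ an independent count. Suppose we observe $U$ signs that are conditionally iid with mean $\delta s$, where $0\le\delta\le1/2$. Then the posterior mean $\hat s$ satisfies
$$
\mathbb E|\hat s|\le\delta\sqrt{2\,\mathbb EU}. \tag{10}
$$
Indeed, given $U$, the mean of $|\hat s|$ is the total variation distance between the two possible laws. Their relative entropy is $U\delta\log\frac{1+\delta}{1-\delta}\le4U\delta^2$. Pinsker's and Jensen's inequalities give (10).

### B.1 Part (a)

A *cell* is a pair $(u,t)\in[c/2]\times[T]$. Give each cell two feature vectors, with all $cT$ vectors orthonormal. A sign $\sigma$ labels the two vectors of the cell by $(2u-1,2u)$ if $\sigma=1$, and by $(2u,2u-1)$ otherwise.

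Let $s$ assign a sign to each cell. To draw a domain from $\mu_s$, choose $\lceil m/2\rceil$ distinct values of $u$ uniformly. For each of them, independently choose a uniform $t$ and a sign $\sigma$ with mean $\delta s_{u,t}$. The domain is uniform on the resulting $2\lceil m/2\rceil$ labeled points. Their labels are distinct, so $\mu_s$ is $m$-balanced.

Let the weight vector of class $l$ be the sum of the $T$ vectors that receive label $l$ under the signs $s$. It has norm $\sqrt T\le r$. This comparator has loss $0$ when $\sigma=s_{u,t}$ and loss $2$ otherwise, so its risk is $1-\delta$.

All feature vectors in the training and test sets are independent of $s$. A data set reveals one sign for each cell that it meets, and it meets at most $\min\{m,n\}$ cells. So the number $U$ of training signs for a given cell satisfies $\mathbb EU\le2N\min\{m,n\}/(cT)$.

Given everything the learner sees, a test point in cell $(u,t)$ takes its two possible labels with probabilities $(1\pm\delta\hat s_{u,t})/2$. By (9), its conditional expected loss is at least $1-\delta|\hat s_{u,t}|$. Choose
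$$
\delta=\frac14\min\left\{1,\sqrt{\frac{cT}{N\min\{m,n\}}}\right\}.
$$
Then (10) gives $\mathbb E|\hat s_{u,t}|\le1/2$. The cell of a test point is independent of the training data, so the average excess risk is at least $\delta/2$. The claim follows from $8\sqrt{54}<60$. ∎

### B.2 Part (b)

Let $V$ be a finite set of tags. For $l,y\in[c]$, $t\in[T]$ and $v\in V$, define
$$
x(l,t,v,y)=(e_y+e'_l+e''_{l,t,v})/\sqrt3,
$$
where all the vectors $e$, $e'$, $e''$ are orthonormal. For $s\in V^{c\times T}$, give class $l$ the weight vector
$$
\sqrt3\Big(e_l+2e'_l-2\sum_te''_{l,t,s_{l,t}}\Big).
$$
Its squared norm is $3(5+4T)\le r^2$. The resulting scores are
$$
\mathbf g^s(x(l,t,v,y))=\mathbf e_y+2\cdot\mathbf 1\{v\ne s_{l,t}\}\,\mathbf e_l . \tag{11}
$$
In the *special domain* $P_{l,t,v}$, the index $y$ is uniform and the point $x(l,t,v,y)$ has label $y$.

For part (b), take $V=\{\pm1\}$. With probability $1/2$, let $\mu_s$ produce the *ordinary domain*, in which $(l,t,v,y)$ is uniform and the label is $l$. Otherwise it draws $(l,t)$ uniformly, draws $v$ with mean $\delta s_{l,t}$, and produces $P_{l,t,v}$. Every domain has uniform class proportions.

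A pooling learner is evaluated on the mixture of all the domains. Under this mixture, $(l,t,y)$ is uniform. Given such a triple with $y\ne l$, tag $v$ occurs with label $l$ with probability $1/4$. It occurs with label $y$ with probability $(1+\delta vs_{l,t})/4$.

By (11), the conditional risk of $\mathbf g^s$ is $1-\delta/2$. Applying (9) to each tag shows that the posterior conditional risk of the learner is at least $1-\delta|\hat s_{l,t}|/2$. When $y=l$, the loss of $\mathbf g^s$ is zero.

The ordinary domain does not depend on $s$, so $\mathbb EU=N/(2cT)$ for each $(l,t)$. With $\delta=\frac12\min\{1,\sqrt{cT/N}\}$, inequality (10) gives $\mathbb E|\hat s_{l,t}|\le1/2$. The average excess risk is therefore at least $(1-1/c)\,\delta/4\ge\delta/8$. The claim follows from $16\sqrt{54}<120$. ∎

### B.3 Part (c)

The hypothesis gives $N\le cT/4$. Use the points of Appendix B.2 with $|V|=K=16Nn$. Label $x(l,t,v,y)$ by $y$ if $v=s_{l,t}$, and by $l$ otherwise. By (11), $\mathbf g^s$ has zero loss at every point.

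With probability $1/2$, let $\mu_s$ produce the ordinary domain, which is now uniform on all points with these labels. Otherwise it produces $P_{l,t,s_{l,t}}$ for a uniform $(l,t)$. In the ordinary domain, the event $v=s_{l,t}$ is independent of $(l,y)$. Hence all class proportions are again uniform.

Condition on the indices $(l,t,y)$ of the test point, with $y\ne l$. Consider a fixed classifier, and let $\phi$ be the fraction of tags at which it predicts $y$. Averaged over $s_{l,t}$, its error is $1-\phi$ in the special domain and at least $\phi-1/K$ in the ordinary domain. So any classifier that is independent of $s_{l,t}$ has conditional error at least $\frac12-\frac1{2K}$.

Now modify the training data in two ways. Replace each data set from the special domain for $(l,t)$ by a fixed dummy set. In the ordinary data sets, give label $l$ to every point with indices $(l,t)$. The modified data are independent of $s_{l,t}$, and they differ from the true data with probability at most $N/(2cT)+Nn/K$.

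The conditional error of the learner is therefore at least
$$
\frac12-\frac1{32}-\frac18-\frac1{16}>\frac14 .
$$
Since $\Pr(y\ne l)\ge1/2$, its error is at least $1/8$. ∎

## Appendix C. Proofs of the Results without a Margin

### C.1 Proof of Theorem 4

Put $u=\lceil3n/m\rceil\le4n/m$. The total capacity $2uc$ exceeds $n$, so a label is always available. By Lemma 3, with probability at least $1-me^{-n/m}$, every class has at most $u$ test points. We work on this event in the first two steps.

**Two kinds of mistakes.** Call a mistake an *inversion* if the assigned label scores at least as high as the true label. Every other mistake is an *overflow*, and occurs because the true label was full. Let $I$ and $O$ be their numbers, and let $O_y$ count the overflows with true label $y$.

If $O_y>0$, then label $y$ was assigned $2u$ times, and at most $u-O_y$ of these assignments were correct. So it was wrongly assigned at least $u+O_y\ge2O_y$ times. Summing over $y$ gives $I+O\ge2O$. Hence there are at most $2I$ mistakes.

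**Sampling the classes.** For $A\subseteq[c]$, let $\mathrm{Bad}_A(\mathbf g)$ be the collection of data sets that contain a pair $(x,y)$ with $y\in A$ and $g_l(x)\ge g_y(x)$ for some $l\in A\setminus\{y\}$.

Form a multigraph on $[c]$ by joining the true and assigned labels of each inversion. It has $I$ edges and maximum degree at most $3u$. It therefore has a matching with at least $I/(6u)$ edges.

Include each class in $A$ independently with probability $m^{-1/2}$. The edges of the matching lie inside $A$ independently, each with probability $1/m$. Thus
$$
\Pr_A\big(S^T\in\mathrm{Bad}_A(\hat{\mathbf g})\big)\ge1-e^{-I/(6um)}\ge1-e^{-I/(24n)}\ge\frac{I}{48n}.
$$
Taking expectations over the data gives
$$
\operatorname{err}(\mathsf A)\le96\,\mathbb E_A\Pr\big(S^T\in\mathrm{Bad}_A(\hat{\mathbf g})\big)+me^{-n/m}. \tag{12}
$$

**A fixed set of classes.** We use the following bound of Blumer et al. (1989). Let a family of sets have growth function $\Pi$, and let $\epsilon\ge8/N$. Then the probability that some member of measure greater than $\epsilon$ misses all of $N$ iid draws is at most $2\Pi(2N)2^{-\epsilon N/2}$. By integration, a data-dependent member that misses all the draws has expected measure at most $(2\log_2\Pi(2N)+9)/N$.

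Apply this to the family $\{\mathrm{Bad}_A(\mathbf g):\mathbf g\in\mathcal H\}$, with whole data sets as the draws. No training set lies in $\mathrm{Bad}_A(\hat{\mathbf g})$. The membership of $2N$ data sets is determined by the trace of (7) on at most $2Nnc$ triples. Sauer's lemma gives $\Pi(2N)\le(2Nnc+1)^{d|A|}$, and so
$$
\Pr\big(S^T\in\mathrm{Bad}_A(\hat{\mathbf g})\big)\le\frac{2d|A|\log_2(2Nnc+1)+9}{N}. \tag{13}
$$
Substituting (13) into (12) and using $\mathbb E|A|=c/\sqrt m$ proves the theorem. ∎

The case $A=[c]$ of (13) gives the upper bound for pooling in the second row of Table 2.

### C.2 Proof of Theorem 5(a)

A *swap system of size $T$* for $\mathcal H$ consists of perfect matchings $M_1,\dots,M_T$ of $[c]$ and points $x_{t,z}$, for $t\in[T]$ and $z\in[c]$, with the following property. For each $s\in\{\pm1\}^T$, there is a $\mathbf g^s\in\mathcal H$ whose unique top label at $x_{t,z}$ is $z$ if $s_t=1$, and the partner $M_t(z)$ if $s_t=-1$.

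Given such a system, let domain $t$ be uniform on the points $x_{t,z}$, labeled by $\mathbf g^s$. Let $\mu_s$ be uniform on these $T$ domains. It is separable and $c$-balanced. With probability at least $1-N/T$, the test index $t$ does not occur in training. For uniform $s$, the sign $s_t$ is then independent of all that the learner sees. Hence every learner has average error at least $1/4$ when $N\le T/2$.

For part (a), take $T=\lfloor d\sqrt c/2\rfloor\ge d\sqrt c/4$ independent uniform perfect matchings. We claim that, with positive probability, every $A\subseteq[c]$ contains edges from at most $d|A|$ of them.

Put $a=|A|$. The claim is automatic if $a\le1$ or $a\ge\sqrt c/2$. Otherwise, one matching has an edge inside $A$ with probability at most $a^2/(2c)$. The probability that at least $da$ matchings do is at most
$$
\Big(\frac{eT}{da}\cdot\frac{a^2}{2c}\Big)^{da}\le(e/8)^{da}\le c^{-2a}.
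$$
A union bound over $A$ gives a failure probability of at most $\sum_{a\ge2}c^{-a}<1$, which proves the claim.

Fix such matchings and take distinct points $x_{t,z}$. At $x_{t,z}$, let $\mathbf g^s$ give score $2$ to the required label, score $1$ to the other member of $\{z,M_t(z)\}$, and score $0$ to all other labels. A comparison at this point depends on $s$ only if it is between $z$ and $M_t(z)$, and then only through $s_t$. So for each $A$ there are at most $2^{d|A|}$ sets of the form (7). The class $\{\mathbf g^s\}$ therefore has dimension $d$ per class. ∎

### C.3 Proof of Theorem 5(b) and (c)

**Lemma 4.** *Let $u_t\in\mathbb F_2^k$ and $a_t,b_t\in\mathbb R^{d_0}$, for $t\in[T]$, satisfy $u_t\cdot u_t=1$ and $\langle a_t,b_t\rangle=1$. Suppose that for all $t\ne t'$, either $u_t\cdot u_{t'}=0$ or $\langle a_t,b_{t'}\rangle=0$. Then linear classifiers on $\mathbb R^{d_0+5}$ with $c=2^k$ classes have a swap system of size $T$.*

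*Proof.* Index the classes by $z\in\mathbb F_2^k$, and put $M_t(z)=z+u_t$. Given $s$, define
$$
\zeta_z=\sum_{t'}s_{t'}(-1)^{u_{t'}\cdot z}\,b_{t'} .
$$
In $\zeta_z-\zeta_{z+u_t}$, only the terms with $u_t\cdot u_{t'}=1$ remain. Among them, only $t'=t$ has nonzero inner product with $a_t$. Hence
$$
\big\langle\zeta_z-\zeta_{z+u_t},\ (-1)^{u_t\cdot z}a_t\big\rangle=2s_t . \tag{14}
$$

Choose distinct integers $\iota(z)$. Let $x_{t,z}$ consist of the five coefficients of the polynomial
$$
\xi\mapsto-(\xi-\iota(z))^2(\xi-\iota(z+u_t))^2,
$$
followed by $(-1)^{u_t\cdot z}a_t$. Give class $z'$ the weight vector $(1,\iota(z'),\dots,\iota(z')^4,\ \eta\zeta_{z'})$.

At $x_{t,z}$, the first five coordinates contribute $0$ to the scores of $z$ and $z+u_t$, and at most $-1$ to every other score. For small $\eta>0$, the top label is therefore one of these two, and (14) selects the required one. ∎

Let $q\ge2$ be a power of two, let $\rho\ge1$ be an integer, and let $w=q(\rho+1)-1\le h$. Let $t$ range over the $w$-element subsets of $[h]$. Define $u_t=(\mathbf 1\{I\subseteq t\})_I$, where $I$ ranges over the $(q-1)$-element subsets of $[h]$. Then
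$$
u_t\cdot u_{t'}=\binom{|t\cap t'|}{q-1}\bmod2 .
$$
By Lucas' theorem, this equals $1$ exactly when $|t\cap t'|\equiv-1\pmod q$. In particular, $u_t\cdot u_t=1$.

Put $Q(\xi)=\prod_{i=1}^\rho(\xi-iq+1)$. Then $Q(w)\ne0$, and $Q(|t\cap t'|)=0$ whenever $t\ne t'$ and $u_t\cdot u_{t'}=1$. The ratio $Q(|t\cap t'|)/Q(w)$ is a multilinear polynomial of degree at most $\rho$ in the indicator vector of $t'$. Let $a_t$ be its coefficient vector, and let $b_{t'}$ be the vector of monomials evaluated at $t'$. Lemma 4 now applies with
$$
T=\binom hw,\qquad k=\binom h{q-1},\qquad d_0=\sum_{i\le\rho}\binom hi .
$$

**Part (b).** Take $q=2$ and $\rho=\lfloor h/7\rfloor$, so that $c=2^h$. Let $\mathsf H$ be the binary entropy. Then $d_0\le c^{\mathsf H(1/7)}$ and $T=c^{\mathsf H(2/7)-o(1)}$, where $\mathsf H(1/7)<0.5917$ and $\mathsf H(2/7)>0.8631$.

For $d\ge c^{0.6}$, use $\lfloor(d-5)/d_0\rfloor$ copies of the family, placing their real vectors in orthogonal subspaces. The hypotheses of Lemma 4 still hold. For large $c$, the resulting swap system has size at least $dT/(2d_0)\ge2d\,c^{0.27}$. ∎

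**Part (c).** Take $\rho=q-1$, $h=q^3$ and $d=d_0+5$. Then $d\le q^{3q}$ and $\log_2c\le q^{3q}$, while $T\ge(h/w)^w\ge q^{q^2-1}$. For every fixed $C$, this exceeds $2(d\log c)^C$ once $q$ is large. ∎

### C.4 Proof of Theorem 5(d)

Put $T=\lfloor(d-8)/6\rfloor$. The argument of Appendix B.3 uses only the labelings and the condition $N\le cT/4$. It suffices to realize those labelings by linear classifiers in dimension $6T+8$.

Encode the pairs $(t,v)$ by distinct integers $\nu(t,v)$, and put
$$
Q_l(\xi)=\prod_{t=1}^T(\xi-\nu(t,s_{l,t}))^2-\tfrac12 .
$$
Then $Q_l(\nu(t,v))$ is negative if $v=s_{l,t}$ and positive otherwise. At the point indexed by $(l,t,v,y)$, give class $l'$ the score
$$
-\Lambda\,(l'-l)^2(l'-y)^2+(l'-y)^2\,Q_{l'}(\nu(t,v)).
$$

Class $y$ has score $0$. If $l\ne y$, the score of class $l$ has the sign of $Q_l(\nu(t,v))$. For large $\Lambda$, all other scores are negative. The top label is therefore the required one.

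These scores are linear in features that do not depend on $s$. The features are the five coefficients of $\xi\mapsto(\xi-l)^2(\xi-y)^2$, together with the $3(2T+1)$ monomials $y^i\nu(t,v)^{i'}$ for $0\le i\le2$ and $0\le i'\le2T$. ∎
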